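# Implicit Regularization of SGD Has a Sharp Ceiling in the Four-Point Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirzaie et al. (2026) used a modified loss to show that stochastic gradient descent (SGD) lowers the weight on a spurious feature, at a rate proportional to the learning rate divided by the batch size. We determine how large the total benefit can be. We analyze the iterates themselves in the same four-point model, with exponential loss, a sufficiently strong shortcut, and tangential steps on an arc of the unit circle. The *worth* of a training run is the number of majority examples that must be replaced by minority examples for exact risk minimization to match its long-run average worst-group loss.

Sampling with replacement is never worth more than zero. Random reshuffling is worth **at most one example**, for every batch size and every learning rate up to the inverse curvature. As the sample size grows, its best worth over **all** learning rates and batch sizes converges to an explicit constant below $0.177\ldots$, and this bound is sharp. Order matters: for a fixed batch size, in the limit of a strong shortcut and a rare minority, spacing the $k$ minority examples evenly is worth $0.385\ldots\times k$ examples, and no order does better.

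## 1 Introduction

A classifier may rely on a spurious feature even when an invariant feature determines the label, because the spurious feature raises the margin of most training points (Nagarajan et al., 2021; Puli et al., 2023). The cost falls on the minority group, where the two features disagree. Large learning rates have been observed to reduce this cost (Barsbey et al., 2025).

Mirzaie et al. (2026) explain this through the modified loss of Smith et al. (2021). In the four-point model, they find that mini-batch variance lowers the spurious weight of its minimizer by an amount proportional to $\epsilon/b$. Here $\epsilon$ is a sufficiently small learning rate and $b$ is the batch size. The coefficient does not depend on the sample size $n$, which suggests that tuning could replace a fixed fraction of the missing minority data. A first-order expansion cannot decide whether it does.

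### 1.1 Four-Point Model and the Worth of a Run

An example has a label $y\in\{\pm1\}$ and features $[y,Bz]$, with $z\in\{\pm1\}$. We condition on the training set, in which $k$ of the $n$ examples are minority examples ($z=-y$). Put $\rho=k/n$. We assume

$$0<\rho<\tfrac12,\qquad B\ge\max\Big\{2,\ \tfrac32\log\tfrac{1-\rho}{\rho}\Big\}.\tag{1}$$

The logarithmic condition is that of Mirzaie et al.

They constrain the weights to the unit ball and model training by the tangential gradient on its boundary (their Appendix A.1.3). Accordingly, write $[w_y,w_z]=[\cos\phi,\sin\phi]$. The majority ($+$) and minority ($-$) losses and their slopes are

$$L_\pm(\phi)=e^{-\cos\phi\mp B\sin\phi},\qquad g_+=-L_+',\qquad g_-=L_-'.$$

Let $\gamma=\arctan B$ and let $I=[-\gamma,\gamma]$ be the arc between the signed data points $[1,\pm B]$. If batch $t$ has minority fraction $r_t$, SGD is

$$\phi_{t+1}=\Pi_I\big(\phi_t+\epsilon[(1-r_t)g_+(\phi_t)-r_tg_-(\phi_t)]\big),\qquad\phi_0=0.\tag{2}$$

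Here $\Pi_I$ clips to $I$. Clipping never occurs when $\epsilon\le\epsilon_0\triangleq1/\max_I L_-''$, a threshold that depends only on $B$. Under *random reshuffling*, each epoch splits a fresh uniform permutation into $m=n/b$ batches. We always take $b$ to divide $n$.

The worst-group loss is $W(\phi)=\max\{L_+,L_-\}=L_-(|\phi|)$, an increasing function of $|w_z|$. Let $V(p)$ be its value at the minimizer of $(1-p)L_++pL_-$. Gradient flow achieves $V(\rho)$. The function $V$ decreases strictly on $[0,\frac12]$ and covers the range of $W$ (Lemma A.1).

**Definition 1.1** (Worth). Let $\overline W=\liminf_T\frac1T\sum_{t<T}\mathbb EW(\phi_t)$. The *worth* of the run is the real number $N$ with $\overline W=V\big((k+N)/n\big)$.

### 1.2 Our Contribution

We find the largest worth under three ways of forming batches.

- **With replacement, there is no gain** at any learning rate (Theorem 3.1).
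- **With reshuffling, the gain does not grow with the dataset.** It is at most one example when $\epsilon\le\epsilon_0$ (Theorem 3.2). For large $n$ it is below $0.18$ examples at every learning rate and batch size, and we identify the exact limit (Theorem 3.3).
- **With a designed order, the gain is a fixed fraction of $k$.** For fixed $b$, the optimal fraction tends to $0.385\ldots$ as $B\to\infty$ and then $\rho\to0$ (Theorem 3.4).

## 2 The Core Idea: Balance and Interlacing

Let $h=\rho g_--(1-\rho)g_+$ be the full-batch gradient, and put $g=g_++g_-$ and $\xi_t=r_t-\rho$. An unclipped step equals $-\epsilon(h+\xi_tg)$. The iterates are bounded, so without clipping their long-run averages satisfy

$$\langle h\rangle=-\langle\xi g\rangle.$$

After a truncation at $\phi=0$, the function $W-V(\rho)$ lies above a positive multiple of $h$. Any gain must therefore come from a *correlation* between a batch and the iterate that it meets. Batch variance alone gives none.

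Reshuffling creates such a correlation, since each example meets an iterate that it has not yet moved in the current epoch. Let $U^k_\pm$ be the iterate met by a given majority or minority example in a dataset with $k$ minority examples. For $\epsilon\le\epsilon_0$ we prove the stochastic ordering

$$U_-^{k+1}\preceq U_+^k\preceq U_-^k.\tag{3}$$

This *interlacing* lets us absorb the entire correlation by changing one example.

## 3 Main Results

The theorems in this section concern the iteration (2) under assumption (1). Their proofs are in Appendix A.3.

**Theorem 3.1** (Unbiased Batches). *If $\mathbb E[r_t\mid r_0,\dots,r_{t-1}]=\rho$ for all $t$, then $N\le0$ for every $\epsilon>0$.*

This covers full-batch gradient descent and SGD with replacement, including unstable learning rates.

**Theorem 3.2** (One-Example Bound for Reshuffling). *Let $k+1<n/2$ and $\epsilon\le\epsilon_0$. Under random reshuffling with any batch size, for every positive multiple $T$ of $m$,*

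$$\frac1T\sum_{t<T}\mathbb EW(\phi_t)\ \ge\ V\Big(\frac{k+1}{n}\Big)-\frac1{\rho B\epsilon T}.$$

*In particular, $N\le1$ and $\overline W\ge(1-2/k)V(\rho)$.*

The threshold $\epsilon_0$ is exponentially small in $B$. For large datasets we can remove it and find the exact constant. Let $\lambda$ be the curvature $h'$ at the minimizer, and put $s(\tau)=1-(1-e^{-\tau})/\tau$, with $s(0)=0$. With the explicit constants $\alpha,\beta$ of (8), which depend only on $(\rho,B)$, define

$$F(\tau)=(\alpha-\rho)\,s(\tau)-\beta\big(\tau/2-s(\tau)\big).$$

**Theorem 3.3** (Sharp Ceiling for Reshuffling). *Fix $\rho$ and $B$, and let $n\to\infty$ with $k=\rho n$ an integer. Under random reshuffling:*

*(a) If $m\to\infty$ and $\lambda\epsilon m\to\tau\in[0,\infty)$, then $N\to F(\tau)$.*

*(b) Over all learning rates and batch sizes,*

$$\lim_{n\to\infty}\ \sup_{\epsilon>0,\ b}N=\max_{\tau\ge0}F(\tau)<\kappa_0\triangleq\max_{\tau\ge0}\Big(\frac34s(\tau)-\frac\tau8\Big)=0.177\ldots$$

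*The limit tends to $\kappa_0$ as $B\to\infty$ and then $\rho\to0$.*

*(c) There are $K,\epsilon_1>0$, depending only on $(\rho,B)$, such that for large $n$ positive worth requires $\epsilon/b\le K/n$. If $\epsilon\le\epsilon_1$, the worth computed from end-of-epoch iterates alone is at most $K$.*

Near zero, $F(\tau)\approx(\alpha-\rho)\tau/2$. This is the gain linear in $\epsilon/b$ that a modified loss detects. The first term of $F$ saturates once an epoch is longer than the relaxation time $1/(\lambda\epsilon)$. The second term, the cost of fluctuations, keeps growing.

**Theorem 3.4** (Sharp Ceiling for Arbitrary Orders). *Let*

$$\kappa_1=\max_{\ell>0}\frac{4(1-e^{-\ell})}{\ell(1+e^{-\ell})^2}-1=0.385\ldots$$

*Fix $b$ and $\zeta>0$. For $\rho\le\rho_0(b,\zeta)$ and $B\ge B_0(\rho,b,\zeta)$, the following hold at every sample size.*

*(a) Every learning rate and every sequence of epoch permutations gives $N\le(\kappa_1+\zeta)k$.*

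*(b) If $p=1/(b\rho)$ is an integer, placing one minority example in every $p$-th batch gives $N\ge(\kappa_1-\zeta)k$ at a suitable learning rate.*

For $b=1$, every order has the same batch variance. Yet the best worth of a random order and that of an evenly spaced one differ by a factor of order $k$.

The one-example bound also holds for cross-entropy with a frozen core weight and $\epsilon\le4/B^2$. If the minimizer with $k+1$ minority examples still misclassifies the minority, the bound applies to the mean of $|w_z|$ as well (Appendix A.4).

## 4 Related Work

### 4.1 Optimizers and Shortcuts

The closest work is Mirzaie et al. (2026). Their theorems describe minimizers of modified losses to first order in $\epsilon$, whereas ours bound the loss of the iterates. Nagarajan et al. (2021) and Puli et al. (2023) explain shortcut reliance through gradient descent and maximum margins. LaBonte and Muthukumar (2026) prove that online SGD prioritizes a shortcut in an XOR model.

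### 4.2 Bias of Constant-Step SGD

Stationarity identities like our balance equation appear in Yaida (2019), and Dieuleveut et al. (2020) expand the bias under independent sampling. For reshuffling, Ying et al. (2019) compute the stationary variance of the linearized iteration. The moment calculation in Lemma A.5 is of that kind. Beneventano (2023) shows by a one-epoch expansion that the reshuffling regularizer is damped in directions of high curvature, which anticipates the saturation of $s(\tau)$. Emmanouilidis et al. (2026) study the order of the stationary bias in the step size. To our knowledge, no earlier result bounds the worst-group benefit uniformly over step sizes.

### 4.3 Couplings and Data Orders

Our proof of (3) adds monotonicity to two known couplings: the neighboring datasets of Hardt et al. (2016) and the transpositions of Nagaraj et al. (2019). Lu et al. (2022) use balanced orders to speed up optimization.

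## 5 Discussion

In the four-point model, reshuffling does regularize against the shortcut, but the benefit is a finite-sample effect. With $10^4$ minority examples and $\epsilon\le\epsilon_0$, it lowers the long-run worst-group loss by at most $0.02\%$. This suggests that the large gains observed in deep networks need something the model lacks, such as memorization or flat directions.

Our bounds concern losses averaged along a constant-step trajectory. We do not treat weight averaging, momentum, or Euclidean projection that lets iterates enter the interior of the ball.

## A Theoretical Analysis

### A.1 Preliminaries

**Notation.** Let $\phi^*$ be the zero of $h$, and write $\delta=\phi-\phi^*$, $\phi^+=\max\{\phi,0\}$ and $V=V(\rho)$. A star denotes evaluation at $\phi^*$. Put $\lambda=h'(\phi^*)$ and $\mu=g_-^*/\lambda$. Positive constants $c,K$ and those in $O(\cdot)$ depend only on $(\rho,B)$ unless stated otherwise.

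Let $R=\sqrt{1+B^2}$, $\theta_\pm=\gamma\mp\phi\in[0,2\gamma]$ and $f(\theta)=R\sin\theta\,e^{-R\cos\theta}$. Then $g_\pm=f(\theta_\pm)$, $f(\gamma)=B/e$, and $g>0$ on $I$. With $v=R\cos\theta$,

$$f'=(v+R^2-v^2)e^{-v},\qquad\frac{f'}f=\cot\theta+R\sin\theta,\qquad\frac{f''}f=R^2-1+3v-v^2.\tag{4}$$

Set $\chi_\pm=(f'/f)(\theta_\pm^*)$, $\chi=\chi_++\chi_-$ and $P=\rho g_-^*=(1-\rho)g_+^*$. Then $\lambda=P\chi$ and $\rho(1-\rho)g^*=P$.

**Background theory.** The minority indicators $J_1,\dots,J_n$ of a uniform permutation are negatively associated (Joag-Dev and Proschan, 1983). Hoeffding's lemma then gives $\mathbb Ee^{t\sum a_i(J_i-\rho)}\le e^{t^2\sum a_i^2/8}$ for $a_i\ge0$ and real $t$. Hence

$$\Big\|\sum a_i(J_i-\rho)\Big\|_8\le K\Big(\sum a_i^2\Big)^{1/2},\tag{5}$$

and the same holds for sums across independent epochs. We also use the hypergeometric central limit theorem: for fixed $\rho$ and $m\ge2$, $\sqrt n\,\xi_0$ has a nondegenerate normal limit.

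Index the batches of an epoch by $j=0,\dots,m-1$, and put $\nu=\rho(1-\rho)/(n-1)$. Sampling without replacement gives

$$\mathbb E\xi_j=0,\qquad\mathbb E\xi_j^2=(m-1)\nu,\qquad\mathbb E\xi_i\xi_j=-\nu\quad(i\ne j).\tag{6}$$

Write $\langle X\rangle=\frac1m\sum_j\mathbb EX_j$. The conditional mean $\bar\xi_j=\mathbb E[\xi_j\mid\text{past}]$ is the minority fraction of the unused examples minus $\rho$. Thus $\mathbb E\bar\xi_j^2=\nu j/(m-j)$, and

$$\langle\bar\xi^2\rangle\le\nu\log m.\tag{7}$$

### A.2 Basic Lemmas

**Lemma A.1** (Geometry). *The function $V(\cdot)$ is a decreasing bijection from $[0,\frac12]$ onto $W(I)$. The function $h$ has a unique zero $\phi^*>0$, and $\lambda>0$. Moreover, with $Z=e^{B/3}$:*

*(i) $\sin\phi^*\le\frac1{2B}\log\frac{1-\rho}\rho\le\frac13$, $\ V\le0.4Z$, $\ L_-(\gamma)\ge Z^2$, and $\mu\le1/(1.88\rho B)$.*

*(ii) $g_-\le g_-^*$ to the left of $\phi^*$, and $g_-\ge g_-^*$ to its right.*

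*(iii) $g_+(\phi^+)$ is nonincreasing, $g_+(\phi^+)\le g_+(\phi)$, and $g_-(\phi^+)\ge g_-(\phi)$.*

*(iv) $V'(\rho)=-\mu g^*$ and $-V'(\rho)/V\le1/(\rho(1-\rho))$.*

*Proof.* The function

$$\log\frac{g_-}{g_+}=2B\sin\phi+\log\frac{B+\tan\phi}{B-\tan\phi}$$

is odd and increases strictly from $-\infty$ to $\infty$ on $I$. At the minimizer for minority fraction $p$, it equals $\log\frac{1-p}p$. This gives the bijection, the unique zero, and the bound on $\sin\phi^*$.

Thus $\cos\phi^*>0.94$ and $V\le Ze^{-0.94}\le0.4Z$. Also $\log L_-(\gamma)=(B^2-1)/R\ge2B/3$ for $B\ge2$. Since $\cot\theta_++\cot\theta_->0$,

$$\chi\ge R\sin\theta_+^*+R\sin\theta_-^*=2B\cos\phi^*.$$

This gives $\lambda>0$, and $\mu=1/(\rho\chi)$ completes (i).

By (4), $f$ increases on $[0,\gamma]$ and is unimodal on $[0,2\gamma]$. Furthermore,

$$f(2\gamma)\ge2BZ^2/R>0.4RZ\ge g_-^*,$$

because $Z>B/4\ge0.2R^2/B$. So $\gamma+\phi^*$ lies before the mode, and $f(2\gamma)>g_-^*\ge f(\gamma)$. This proves (ii) and (iii).

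Implicit differentiation gives $d\phi^*/d\rho=-g^*/\lambda$. Hence $V'=-\mu g^*$ and $-V'/V=R\sin\theta_-^*/(\rho(1-\rho)\chi)$, which proves (iv). $\square$

**Lemma A.2** (Supporting Line). *The function $\psi=L_--V-\mu h$ satisfies $\psi\ge c\delta^2$ on $[0,\gamma]$, and $\psi(\gamma)>\mu B/e$.*

*Proof.* We have $\psi(\phi^*)=0$ and $\psi'=\mu g_-\cdot(\Xi^*-\Xi)$, where

$$\Xi=\frac{h'}{g_-}=\rho\,\frac{f'}f(\theta_-)+(1-\rho)\frac{f'(\theta_+)}{g_-}.$$

On $[\gamma,2\gamma]$, the derivative of $f'/f$ is $R\cos\theta-\sin^{-2}\theta<0$. So the first term of $\Xi$ has derivative at most $-c$.

For $\phi\in[0,\gamma]$, $R\cos\theta_+$ increases from $1$ to $R$, so $f'(\theta_+)$ is positive and decreasing by (4). By Lemma A.1(ii), the second term of $\Xi$ is at least its starred value to the left of $\phi^*$, and at most that value to the right. Hence $\psi'\delta\ge c\delta^2$, and integration gives the first claim.

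Next, $h(\gamma)=2\rho BL_-(\gamma)/R$, so

$$\psi(\gamma)\ge Z^2\Big(1-\frac1{0.94\sqrt5}\Big)-0.4Z\ge0.52Z^2-0.4Z.$$

By (1), $1/\rho\le1+Z^2$, so $\mu B/e\le0.2(1+Z^2)$. The difference is at least $0.32Z^2-0.4Z-0.2$, which is positive since $Z>1.94$. $\square$

**Lemma A.3** (Balance). *There is a function $\Psi\ge c\delta^2$ on $I$, equal to $\psi$ near $\phi^*$, such that for every $\epsilon>0$, every starting point and every sequence $(r_t)$,*

$$\sum_{t<T}\big(W(\phi_t)-V\big)\ge\sum_{t<T}\big(\Psi(\phi_t)-\mu\xi_tg(\phi_t^+)\big)-K(1+1/\epsilon).$$

*Proof.* Take $\Psi(\phi)=W(\phi)-V-\mu h(\phi^+)-\frac{\mu B}e\mathbb 1\{\phi=\gamma\}$. For $\phi<0$ it is at least $\psi(0)>0$. Lemma A.2 therefore gives $\Psi\ge c\delta^2$ on all of $I$. Each step satisfies

$$\frac{\phi_{t+1}-\phi_t}\epsilon\ge-h(\phi_t^+)-\xi_tg(\phi_t^+)-\frac Be\mathbb 1\{\phi_{t+1}=\gamma\}.$$

If $\phi_{t+1}<\gamma$, this follows from Lemma A.1(iii). Otherwise the left side is nonnegative, while the right side is at most $g_+(0)-B/e=0$. Multiply by $\mu$ and sum over $t$. $\square$

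**Lemma A.4** (Interlacing). *Let $g_\pm\ge0$ be any functions on an interval. Suppose that for each $r\in[0,1]$, the map $\phi\mapsto\phi+\epsilon[(1-r)g_+-rg_-]$ is nondecreasing and preserves the interval. Let $\phi_t$ and $\tilde\phi_t$ be the reshuffled iterates from a common start with $k\ge1$ and $k+1<n$ minority examples, and put $\tilde\rho=(k+1)/n$.*

*Suppose that $G_+\le g_+$ is nonincreasing, $G_-\ge g_-$, $\Lambda$ is nondecreasing, and*

$$\Lambda\ge\tilde V+\tilde\mu\big(\tilde\rho G_--(1-\tilde\rho)G_+\big)$$

*for constants $\tilde V$ and $\tilde\mu\ge0$. Then for every positive multiple $T$ of $m$,*

$$\frac1T\sum_{t<T}\mathbb E\Lambda(\phi_t)\ge\tilde V-\frac{\tilde\mu\,\mathbb E(\tilde\phi_T-\tilde\phi_0)}{\epsilon T}.$$

*Proof.* Fix an epoch. By symmetry, the law of the iterate at which an example's gradient is evaluated depends only on its group. This defines $U^k_\pm$. Each iterate is a nonincreasing function of every earlier $r_t$.

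We first prove (3). Convert one majority example into a minority example and keep all permutations. This weakly lowers every iterate, including the one that this example meets. Thus $U_-^{k+1}\preceq U_+^k$.

Next, take a minority example $i$ and a majority example $i'$, and exchange their positions in the current epoch only. This preserves the law of the permutations. Now $i'$ is used at the step where $i$ was used, and each earlier batch has at least its previous minority fraction. Thus $U_+^k\preceq U_-^k$, and likewise for $k+1$.

Let $\Delta$ be the expected displacement of $\tilde\phi$ over the epoch. Since $G_+$ is nonincreasing and $U_+^{k+1}\preceq U_-^{k+1}$,

$$\frac\Delta{\epsilon m}=(1-\tilde\rho)\mathbb Eg_+(U_+^{k+1})-\tilde\rho\,\mathbb Eg_-(U_-^{k+1})\ge\mathbb E\big[(1-\tilde\rho)G_+-\tilde\rho G_-\big](U_-^{k+1}).$$

By (3), the epoch average of $\mathbb E\Lambda(\phi_t)$ satisfies

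$$\rho\,\mathbb E\Lambda(U_-^k)+(1-\rho)\mathbb E\Lambda(U_+^k)\ge\mathbb E\Lambda(U_-^{k+1})\ge\tilde V-\frac{\tilde\mu\Delta}{\epsilon m}.$$

Averaging over epochs completes the proof. $\square$

**Lemma A.5** (Linear Epoch). *Let $m\ge2$ and $x<1$, and let $(\xi_j)$ satisfy (6) for some $\nu>0$. Let $d_{j+1}=xd_j-(1-x)\xi_j$, where $d_0$ is square integrable, independent of $(\xi_j)$, and equal in law to $d_m$. Then $|x|<1$. With*

$$S=\frac{\langle\xi d\rangle}\nu,\qquad D=\frac{\langle d^2\rangle}\nu,\qquad\tau=\frac{2(m-1)(1-x)}{1+x},$$

*we have*

$$0\le S=1-\frac1m\sum_{j<m}x^j\le s(\tau),\qquad D=\frac\tau2-\frac{2x}{1+x}S\ge\frac\tau2-S.$$

*Proof.* Comparing the variances of $d_0$ and $d_m$ gives

$$(1-x^{2m})\operatorname{Var}d_0=(1-x)^2\nu\Big(m\sum_{j<m}x^{2j}-\Big(\sum_{j<m}x^j\Big)^2\Big)>0,$$

so $|x|<1$. By (6), $\mathbb E\xi_jd_j=\nu(1-x^j)$, which gives $S$. Squaring the recursion and averaging over $j$ gives $D$.

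It remains to show that $\sum_{j<m}x^j\ge m(1-e^{-\tau})/\tau$. For $x<0$, the sum is at least $(1+x)/(1-x)\ge m/\tau$. For $x\ge0$, put $q=x^{m-1}$. Then $q\le e^{-\tau}$, because $-\log x\ge2(1-x)/(1+x)$. Using $(m-1)/\tau\ge\frac12$,

$$\sum_{j<m}x^j=\frac{1+q}2+\frac{m-1}\tau(1-q)\ge\frac{1+e^{-\tau}}2+\frac{m-1}\tau(1-e^{-\tau}).$$

Finally, $(1+e^{-\tau})/2\ge(1-e^{-\tau})/\tau$ by convexity. $\square$

### A.3 Exponential Loss Results

#### A.3.1 Unbiased Batches and the One-Example Bound

*Proof of Theorem 3.1.* Take expectations in Lemma A.3. The terms containing $\xi_t$ vanish, so $\overline W\ge V$. $\square$

*Proof of Theorem 3.2.* Since $\epsilon_0=1/\max f'$, the unclipped update is nondecreasing in $\phi$. It preserves $I$ because $g_+(\gamma)=g_-(-\gamma)=0$.

Apply Lemma A.4 with $G_\pm(\phi)=g_\pm(\phi^+)$, $\Lambda(\phi)=L_-(\phi^+)\le W(\phi)$ and $\tilde V=V(\tilde\rho)$. Its hypotheses follow from Lemmas A.1 and A.2 at $\tilde\rho$, which also satisfies (1). The error term is at most $\gamma/(1.88\rho B\epsilon T)\le1/(\rho B\epsilon T)$.

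Integrating Lemma A.1(iv) gives $V(\tilde\rho)/V(\rho)\ge\frac k{k+1}\cdot\frac{n-k-1}{n-k}\ge1-\frac2k$. $\square$

#### A.3.2 Reshuffling at Every Learning Rate

*Proof of Theorem 3.3.* We identify the constants, treat small and large steps separately, and then turn to epoch ends. By Theorem 3.1, we may assume $m\ge2$ until the last stage.

The epoch maps are continuous on the compact set $I$. Along a subsequence realizing $\overline W$, the averaged laws of the epoch starts therefore have a weak limit point that is invariant. We work with the corresponding two-sided stationary process, for which $\overline W=\langle W\rangle$.

**The constants.** Let $u^*=B\sin\phi^*$, and define

$$\alpha=\frac{\chi_-}\chi,\qquad\beta=\frac\alpha2+\frac{u^*(3-2\cos\phi^*)}{\chi^2}.\tag{8}$$

At $\phi^*$, (4) gives $h''=-2Pu^*(3-2\cos\phi^*)$. Also $\psi''/\mu=\chi_-\lambda-h''$ and $g'=\chi_-g_--\chi_+g_+$ there. Consequently,

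$$\frac{\rho(1-\rho)g'(\phi^*)}\lambda=\alpha-\rho,\qquad\frac{\rho(1-\rho)g^*\psi''(\phi^*)}{2\mu\lambda^2}=\beta.\tag{9}$$

Lemma A.1(ii) gives $\alpha\ge0$, so $\beta>0$. We also have $\alpha<\frac12$, since

$$\chi_--\chi_+=2\sin\phi^*\Big(1-\frac{\cos\phi^*}{\sin^2\gamma-\sin^2\phi^*}\Big)<0.$$

As $0\le s(\tau)\le\tau/2$ and $\beta\ge\alpha/2$,

$$F(\tau)\le\alpha\big(\tfrac32s(\tau)-\tfrac\tau4\big)\le2\alpha\kappa_0<\kappa_0.$$

When $B\to\infty$, $u^*$ stays bounded and $\chi_\pm/B\to1$. Thus $\alpha\to\frac12$ and $\beta\to\frac14$. Letting $\rho\to0$ then gives $\max F\to\kappa_0$.

In the setting of Lemma A.5,

$$(\alpha-\rho)S-\beta D\le(\alpha-\rho+\beta)S-\beta\tau/2\le\max F.\tag{10}$$

The last step uses $S\le s(\tau)$ if $\alpha-\rho+\beta\ge0$, and $F(0)=0$ otherwise.

**Small steps.** Let $\epsilon\le\epsilon_1$, where $\epsilon_1\le\epsilon_0$ is a sufficiently small constant. Put $\omega=\epsilon/b$, $x=1-\lambda\epsilon\in(0,1)$ and

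$$d_t=-(1-x)\sum_{l\ge0}x^l\xi_{t-1-l}.$$

By (5), $\|d_t\|_4\le K\sqrt\omega$ and $\|\xi_t\|_8\le K/\sqrt b$.

Use the coordinate $Y=\lambda\int_{\phi^*}^{\phi}1/g$. Then $\delta=(g^*/\lambda)Y+O(Y^2)$ and $h/g=Y+O(Y^2)$. The ratio $(h/g)/Y$ lies in $[c,K]$. Taylor's theorem gives

$$Y_{t+1}=Y_t-\lambda\epsilon\big((h/g)(\phi_t)+\xi_t\big)+O\big(\epsilon^2(Y_t^2+\xi_t^2)\big).\tag{11}$$

For small $\epsilon_1$, this has the form $Y_{t+1}=(1-\epsilon\lambda_t)Y_t-\lambda\epsilon\xi_t+O(\epsilon^2\xi_t^2)$, with random $\lambda_t\in[c,K]$. Subtracting the recursion for $d$ gives

$$|Y_{t+1}-d_{t+1}|\le(1-c\epsilon)|Y_t-d_t|+K\epsilon|d_t|+K\epsilon^2\xi_t^2.$$

Take $L^4$ norms and maximize over $t$. This yields $\|Y_t\|_4\le K\sqrt\omega$. Equation (11) also gives

$$Y_{t+1}-d_{t+1}=x(Y_t-d_t)+O(\epsilon Y_t^2+\epsilon^2\xi_t^2),$$

so $\|Y_t-d_t\|_2\le K\omega$. Hence $\|\delta_t\|_4\le K\sqrt\omega$ and $\|\delta_t-(g^*/\lambda)d_t\|_2\le K\omega$.

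There is no clipping, so $\langle h\rangle=-\langle\xi g\rangle=-\langle\bar\xi(g-g^*)\rangle$. We also have $\langle\bar\xi d\rangle=\langle\xi d\rangle$ and

$$W-V-\mu h=\tfrac12\psi''(\phi^*)\delta^2+O(|\delta|^3).$$

Combining these facts with (7) and (9),

$$\overline W-V=-\frac{\mu g^*}{n-1}\big[(\alpha-\rho)S-\beta D\big]+O\Big(\omega^{3/2}+\omega\sqrt{\tfrac{\log n}n}\Big).\tag{12}$$

Under the hypotheses of (a), $\omega=O(1/n)$, $S\to s(\tau)$ and $D\to\tau/2-s(\tau)$. Since $V'(\rho)=-\mu g^*$, this proves (a). It also shows that $\liminf_n\sup N\ge\max F$.

For any $\epsilon\le\epsilon_1$, Lemma A.5 gives $S\le1$ and $D\ge\lambda n\omega/4-1$. So for small $\epsilon_1$ and large $n$, (12) implies

$$\overline W-V\ge c\omega-K/n.\tag{13}$$

Positive worth therefore forces $\omega\le K/n$. The error in (12) is then $o(1/n)$, and (10) gives $N\le\max F+o(1)$, uniformly over $\epsilon\le\epsilon_1$ and $b$.

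**Large steps.** Consider any sequence of runs with $n\to\infty$, $\epsilon>\epsilon_1$ and $N>0$. Put $Q=\langle\delta^2\rangle$. Lemma A.3 and (7) give

$$0>\overline W-V\ge\langle\Psi\rangle-\mu\big\langle\xi\,(g(\phi^+)-g^*)\big\rangle\ge cQ-K\sqrt{Q\nu\log m}.\tag{14}$$

Thus $Q\le K\nu\log m$.

On the other hand, $|\xi_j|\le K(|\delta_j|+|\delta_{j+1}|)$. For an unclipped step, this follows from $\xi_jg=-h-(\delta_{j+1}-\delta_j)/\epsilon$. For a clipped step, it follows from $|\delta_{j+1}|\ge\gamma-\phi^*$. Hence $(m-1)\nu\le KQ$. The two bounds force $m\le K$ and $Q\le K/n$. Pass to a subsequence with $m$ constant.

The learning rates are bounded too. Given $\phi_0$, for fixed $C$ and large $n$, the event $|\sqrt n\delta_1|\le C$ confines $\sqrt n\xi_0$ to an interval of length $O(C/\epsilon)$. The variable $\xi_0$ is independent of $\phi_0$. If $\epsilon\to\infty$, the central limit theorem makes the probability of this event vanish for every $C$, contradicting $Q\le K/n$. In particular, $\epsilon/b=\epsilon m/n=O(1/n)$ here as well.

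Along a further subsequence, $\epsilon$ converges and the variables $\sqrt n\xi_j$ and $\sqrt n\lambda\delta_j/g^*$ converge jointly in law. Clipping has vanishing probability. The limit therefore satisfies Lemma A.5, with $x=1-\lambda\lim\epsilon$ and with $\nu$ replaced by $\rho(1-\rho)$.

Multiply the middle expression in (14) by $n$. Fatou's lemma applies to $n\Psi\ge0$. The other term is bounded in $L^{4/3}$ by (5) and Hölder's inequality, so its expectation converges. By (9) and (10),

$$\limsup n(V-\overline W)\le\mu g^*\big[(\alpha-\rho)S-\beta D\big]\le\mu g^*\max F.$$

Every subsequence has such a further subsequence. This proves (b) and the first claim of (c).

**Epoch ends.** Let $\epsilon\le\epsilon_1$. If $m=1$, the iterates converge to $\phi^*$ and the worth is zero. Otherwise, choose the invariant law to realize the end-of-epoch average. The estimates leading to (13) hold for any invariant law.

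Put $\mathcal E=1/n+\sqrt\epsilon\,\omega$. The recursion

$$\mathbb Ed_{j+1}^2=x^2\mathbb Ed_j^2+(1-x)^2(m-1)\nu-2x(1-x)\nu(1-x^j)$$

shows that $\mathbb Ed_j^2$ varies with $j$ by at most $\nu$. So $\mathbb EY_j^2$ varies by $O(\mathcal E)$. Expanding (11) one order further and using the moment bounds gives, for constants $c_1,c_2$,

$$\mathbb EY_{j+1}=x\,\mathbb EY_j+(1-x)\big(c_1\mathbb EY_j^2+c_2\epsilon(m-1)\nu+O(\sqrt\epsilon\,\omega)\big).$$

Hence $\mathbb EY_j$ varies by $O(\mathcal E)$, and so does $\mathbb EW(\phi_j)$. After decreasing $\epsilon_1$ if needed, (13) gives $\mathbb EW(\phi_j)\ge V-K/n$ at every position $j$. $\square$

#### A.3.3 Arbitrary Orders

*Proof of Theorem 3.4.* In this proof $K$ is absolute. The term $o(1)$ vanishes as $B\to\infty$ and then $\rho\to0$, uniformly in $\epsilon$ and the order. Put

$$X=\sqrt\rho\,e^{B\phi},\quad\eta=\frac{\epsilon B^2}e,\quad\hat g_\pm=\frac{eg_\pm}B,\quad\hat W=e\sqrt\rho\,W,\quad M=\frac3{2\sqrt{1+\kappa_1}}.$$

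An unclipped step adds $\eta[(1-r)\hat g_+-r\hat g_-]$ to $\log X$. As $B\to\infty$, uniformly for $X$ in compact subsets of $(0,\infty)$,

$$\hat g_+\sim\sqrt\rho/X,\qquad\hat g_-\sim X/\sqrt\rho,\qquad\hat W\sim\max\{X,\rho/X\}.$$

For all $\phi\le0$ we also have $\hat g_-\le1$ and $\hat g_+\le(1+o(1))\sqrt\rho/X$. The latter follows from $1-\cos\phi+B|\sin\phi|\le R|\phi|$ and $R-B\to0$. Outside the window $\mathcal X=[\rho/(2M),2M]$, monotonicity gives $\hat W\ge2M-o(1)$.

For fixed $t>0$, $e\sqrt\rho\,V(t\rho)=t^{-1/2}+o(1)$. It therefore suffices to show that the smallest long-run average of $\hat W$ is $2M/3+o(1)$.

**Lower bound for $\eta\ge1$.** During a stretch of minority-free batches, $X$ is nondecreasing. Inside $\mathcal X$, each step either raises $X$ by at least $(1-o(1))\sqrt\rho$ or leaves the window. Each stretch thus spends at most $K/\sqrt\rho$ steps in $\mathcal X$. At most a fraction $b\rho$ of batches contain a minority example, so the average of $\hat W$ is at least $2M-o(1)$.

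**Lower bound for $\eta<1$.** Define the bounded potential

$$\Phi(X)=\frac{\min\{(X-M)^2,M^2\}}{2\eta\sqrt\rho}.$$

We claim that every step $X\to X'$ satisfies

$$\Delta\Phi\le\frac{\hat W(X)+\hat W(X')}2-M+\Big(\frac M3+o(1)\Big)\frac r\rho+K\mathbb 1\{r>0\}+o(1).\tag{15}$$

Averaging (15) gives the desired lower bound $2M/3-o(1)$.

*Downward steps* have $r>0$. Write $X'=Xe^{-\ell}$. If $X>2M$, then $\Delta\Phi\le0$. If $X<\sqrt\rho$, then $\ell\le\eta$ and $\Delta\Phi\le MX\ell/(\eta\sqrt\rho)\le M$. Otherwise $\ell\le(1+o(1))\eta rX/\sqrt\rho$. With $A=(X+X')/2$,

$$\Delta\Phi=\frac{(M-A)(X-X')}{\eta\sqrt\rho}\le(1+o(1))\,(M-A)^+A^2\,\frac{4(1-e^{-\ell})}{\ell(1+e^{-\ell})^2}\,\frac r\rho.$$

Now $(M-A)^+A^2\le4M^3/27$ and $4M^3(1+\kappa_1)/27=M/3$, so (15) holds.

*Upward steps* from $X\ge2M$ have $\Delta\Phi=0$ and satisfy (15). For $X<2M$, put $\tilde X=\min\{X',2M\}$ and $A=(X+\tilde X)/2$. Then

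$$\Delta\Phi=\frac{(A-M)(\tilde X-X)}{\eta\sqrt\rho},\qquad\frac{\hat W(X)+\hat W(X')}2\ge A-o(1).$$

Suppose first that $A\le M$. Then $\Delta\Phi\le0$, which suffices if $r>0$ or $X\notin\mathcal X$. In the remaining case, $\tilde X=X'\ge X+(1-o(1))\eta\sqrt\rho$, so $\Delta\Phi\le A-M+o(1)$.

Suppose next that $A>M$, and put $\ell=\log(\tilde X/X)\le(1+o(1))\eta\sqrt\rho/X$. Since $A-M\le X/2$,

$$\Delta\Phi\le(1+o(1))\min\Big\{(A-M)\frac{e^\ell-1}\ell,\ \frac M\ell\Big\}.$$

As $\tilde X>M$, we have $\ell e^{-\ell}=\ell X/\tilde X=o(1)$. So either $\ell=o(1)$ or $1/\ell=o(1)$. In both cases $\Delta\Phi\le A-M+o(1)$. This proves (15) and part (a).

**Construction.** Let $\ell_*$ attain the maximum that defines $\kappa_1$. Put $\vartheta=\sqrt{\ell_*(1-e^{-\ell_*})}$ and $\eta=b\vartheta\sqrt\rho$.

Each minority-free step raises $X$ by $(1+o(1))\vartheta/p$. Each $p$-th step multiplies it by $e^{-\vartheta X+o(1)}$. The value $\ell=\vartheta X$ just before that step therefore evolves as

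$$\ell\mapsto\ell e^{-\ell}+\vartheta^2+o(1).$$

The first such value is $\vartheta^2+o(1)$, and all later ones lie in $[\vartheta^2/2,\vartheta^2+1]$, so the approximations are uniform in time. On this interval the limiting map is a contraction with fixed point $\ell_*$.

In the long run, $X$ thus sweeps linearly from $\ell_*e^{-\ell_*}/\vartheta$ to $\ell_*/\vartheta$, up to $o(1)$. The average of $\hat W$ is

$$\frac{\ell_*(1+e^{-\ell_*})}{2\vartheta}+o(1)=\frac{2M}3+o(1).\qquad\square$$

### A.4 Cross-Entropy Results

Freeze the core weight at $a\ge0$ and train $w_z\in\mathbb R$ from zero. With $u=Bw_z$, the group losses are $L_\pm=\log(1+e^{-a\mp u})$. Assumption (1) is not needed here.

**Theorem A.6** (One-Example Bound for Cross-Entropy). *Let $k\ge1$, $k+1<n/2$ and $\epsilon\le4/B^2$. Let $\tilde u$ minimize the empirical loss with $k+1$ minority examples. Under random reshuffling with $k$ minority examples and any batch size, the long-run average worst-group loss is at least its value at $\tilde u$. If $\tilde u\ge a$, then also*

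$$\liminf_T\frac1T\sum_{t<T}\mathbb E|u_t|\ge\tilde u.$$

*Proof.* In the variable $u$, the step size is $\epsilon B^2\le4$ and $g_\pm=\sigma(-a\mp u)$, where $\sigma$ is the sigmoid. The update is nondecreasing because $\sigma'\le\frac14$. Since $g_+\le\min\{1,e^{-u}\}$, each step raises $e^u$ by at most $e^4$. The error term in Lemma A.4 is therefore at most $O(\log T/T)$.

Take $G_\pm=g_\pm$, and let $\tilde h=\tilde\rho g_--(1-\tilde\rho)g_+$. This function is increasing and vanishes at $\tilde u>0$.

Regard $g_\pm$ as functions of $L=L_-$, and put $C=e^{2a}\ge1$. Then $g_-=1-e^{-L}$ is concave. The function $g_+=(Ce^L-C+1)^{-1}$ has second derivative $Ce^L(Ce^L+C-1)g_+^3>0$. So $\tilde h$ is concave in $L$, and its tangent at $\tilde u$ supplies the hypothesis of Lemma A.4 with $\Lambda=L_-$.

Now let $\tilde u\ge a$, and put $q(t)=(1-t)(1-2t)$. Differentiating in $u$,

$$\tilde h''=\tilde\rho\,g_-q(g_-)-(1-\tilde\rho)\,g_+q(g_+).$$

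For $u\ge a$, this is nonpositive because $g_+\le\frac12\le g_-$. For $0\le u\le a$, it is nonpositive because $\tilde h\le0$ and $0\le q(g_-)\le q(g_+)$. Hence

$$\tilde h(u)\le\tilde h(u^+)\le\tilde h'(\tilde u)(u^+-\tilde u).$$

Lemma A.4 with $\Lambda=u^+\le|u|$ gives the second claim. $\square$
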